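# The Sharp Rate of the Shrinking Projection Algorithm for the Split Problem in Finite Dimensions under an Error Bound, with an Application to Kelley's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking projection algorithm is known to converge for the split common fixed point problem with Lipschitzian pseudocontractions. We determine its worst-case rate when the unknown lies in a space of finite dimension $d$ and the problem satisfies a linear error bound. The error is $O(\exp(-cn^{1/d}))$, and for every $d\ge2$ a firmly nonexpansive example shows that the exponent $1/d$ cannot be improved. The upper bound comes from a counting theorem for cutting planes. That theorem also shows that Kelley's method, with ties broken by least norm or lexicographically, minimizes any Lipschitz convex function on a compact convex subset of $\mathbb R^d$ in $O(\log^{d+1}(1/\varepsilon))$ steps. The exponent $d+1$ is optimal for $d\ge2$. The constants deteriorate rapidly as $d$ grows.

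## 1. Introduction

Let $\mathbb H_1,\mathbb H_2$ be real Hilbert spaces and let $A:\mathbb H_1\to\mathbb H_2$ be bounded and linear. Many inverse problems constrain both an unknown vector and its image under $A$. Two standard models are the following.

**Problem 1** (split feasibility [1]). Given nonempty closed convex sets $C\subset\mathbb H_1$ and $Q\subset\mathbb H_2$,
$$\text{find } x\in C\text{ with }Ax\in Q.\tag{1}$$

**Problem 2** (split common fixed points [2]). Given operators $S$ on $\mathbb H_1$ and $T$ on $\mathbb H_2$, find a point of
$$\Gamma=\{x\in\operatorname{Fix}(S):Ax\in\operatorname{Fix}(T)\}.\tag{2}$$

Byrne [3] solved Problem 1 by the iteration
$$x_{n+1}=S\big(x_n-\omega A^*(I-T)Ax_n\big)\tag{3}$$
with $S=\operatorname{proj}_C$ and $T=\operatorname{proj}_Q$. Censor and Segal [2] allowed directed operators in (3), and Moudafi [4] treated demicontractive ones. Yao, Rafiq, Kang, and Zhu [5] obtained strong convergence for Lipschitzian pseudocontractions. They compute a point $y_n$ from $x_n$ by two Ishikawa steps [6] and then apply the shrinking projection device of Takahashi, Takeuchi, and Kubota [7]:
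$$C_{n+1}=\{x\in C_n:\|y_n-x\|\le\|x_n-x\|\},\qquad x_{n+1}=\operatorname{proj}_{C_{n+1}}(u).\tag{4}$$

Scheme (4) stores a new half-space at every step. The older method of Haugazeau (see [8]) reaches the same limit with only two half-spaces. For a method of Haugazeau's type, Pang [9] proved the rate $O(1/n)$ in objective value under a linear error bound and gave an example of this order. The convergence theorems in [5, 7] contain no rate. What do the stored half-spaces gain, and how fast does (4) converge?

The same question arises for the cutting-plane method of Kelley [10] and of Cheney and Goldstein [11]. In $\mathbb R^d$, the standard general bound is $O(\varepsilon^{-d})$ steps for accuracy $\varepsilon$; see [12]. An example of Nemirovski [13, Chapter XV], in which one is free to choose among tied minimizers, requires a power of $1/\varepsilon$ whose exponent grows with $d$. Geometric rates are known under additional assumptions, both for cutting-plane methods [14] and for the closely related fully corrective Frank–Wolfe method [15].

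The purpose of this paper is to answer these questions in each fixed dimension.

(a) If $\dim\mathbb H_1=d$ and a linear error bound holds, then the algorithm of [5] satisfies
$$\|x_n-\operatorname{proj}_\Gamma(u)\|\le2\operatorname{dist}(u,\Gamma)\exp(-cn^{1/d}).\tag{5}$$
No smoothness, curvature, or polyhedrality of $\Gamma$ is needed (Theorem 9).

(b) The exponent $1/d$ is sharp for every $d\ge2$, even when $S$ is firmly nonexpansive and $\Gamma$ is an orthant (Theorem 10). Thus the convergence in (a) is faster than every power of $1/n$, but it need not be linear.

(c) With a least-distance or lexicographic rule for ties, Kelley's method needs $O(\log^{d+1}(1/\varepsilon))$ steps for every Lipschitz convex function on a compact convex subset of $\mathbb R^d$. For $d\ge2$ this is optimal up to a power of $\log\log(1/\varepsilon)$ (Theorems 14 and 15). In fixed dimension, polynomial lower bounds are therefore an effect of how ties are broken.

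We also obtain polylogarithmic bounds in $\mathbb R^d$, with no error bound, for a subgradient version of (4) that covers Problem 1, and for the fully corrective Frank–Wolfe method with a differentiable convex objective. To our knowledge these results are new. They describe the dependence on the accuracy, and they do not assert efficiency in high dimensions.

Two ingredients are borrowed. The use of at most $d$ constraints to certify a minimizer is basic in low-dimensional linear programming [16]. The determinant exchange in Lemma 5 is the one used to construct barycentric spanners [17].

## 2. Definitions and Lemmas

Let $\mathbb H$ be a real Hilbert space. Inequalities between vectors of $\mathbb R^k$ are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $e_1,\dots,e_k$ is the standard basis.

**Definition 3.** Let $E\subset\mathbb H$. An operator $W:E\to\mathbb H$ is *$L$-Lipschitzian*, *pseudocontractive*, or *firmly nonexpansive* if, respectively,
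$$\begin{aligned}\|Wx-Wy\|&\le L\|x-y\|,\\ \langle Wx-Wy,x-y\rangle&\le\|x-y\|^2,\\ \|Wx-Wy\|^2&\le\langle Wx-Wy,x-y\rangle\end{aligned}\tag{6}$$
for all $x,y\in E$.

An operator $W$ is firmly nonexpansive exactly when $2W-I$ is $1$-Lipschitzian. Hence this class is convex and is stable under $W\mapsto I-W$. It contains all metric projections, and its members are $1$-Lipschitzian pseudocontractions. By Kirszbraun's theorem [18], a firmly nonexpansive operator on any subset of $\mathbb R^d$ has a firmly nonexpansive extension to $\mathbb R^d$.

For a nonempty closed convex set $C$, we use the inequality
$$\|x-\operatorname{proj}_C(u)\|^2\le\|x-u\|^2-\|\operatorname{proj}_C(u)-u\|^2,\qquad x\in C.\tag{7}$$
For $W:\mathbb H\to\mathbb H$, write
$$W_{a,b}=(1-a)I+aW\big((1-b)I+bW\big).\tag{8}$$

**Lemma 4** (see [5, 6]). *Let $W$ be an $L$-Lipschitzian pseudocontraction on $\mathbb H$, and let $0<a\le b<1/(\sqrt{1+L^2}+1)$. Then $\operatorname{Fix}(W)$ is closed and convex, the number $\alpha_{a,b}=ab(1-2b-b^2L^2)$ is positive, and*
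$$\|W_{a,b}x-p\|^2\le\|x-p\|^2-\alpha_{a,b}\|x-Wx\|^2\tag{9}$$
*for all $x\in\mathbb H$ and $p\in\operatorname{Fix}(W)$.*

Inequality (9) follows by inserting [5, (20)] into the identity for the squared norm of a convex combination. The next lemma supplies one logarithmic factor in our upper bounds.

**Lemma 5.** *Let $K,B\ge1$ and $\mu>0$. Let $(m_{ij})$ be a real $N\times N$ matrix of rank at most $r$ such that*
$$m_{ii}\ge\mu,\qquad |m_{ij}|\le K\quad(j\le i),\qquad -B\le m_{ij}\le0\quad(j>i).\tag{10}$$
*Then*
$$N\le(1+4rK/\mu)^r(1+r\log_2B).\tag{11}$$

*Proof.* We may assume that the rank equals $r$. Write $m_{ij}=\langle a_i,v_j\rangle$, where the $v_j$ span $\mathbb R^r$, and put
$$V_i=\{v_j:j\le i\}\cup\{v_j/B:j\le N\}.$$
Then $|\langle a_i,v\rangle|\le K$ for $v\in V_i$. Let $D_i$ be the largest absolute determinant of $r$ vectors from $V_i$. We have
$$0<D_1\le\dots\le D_N\le B^rD_1.$$

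Suppose that $|m_{ij}|>2rK$, so that $j>i$. Expand $v_j$ in a basis from $V_i$ that attains $D_i$. Pairing with $a_i$ shows that some coefficient has modulus greater than $2$. Replacing the corresponding basis vector by $v_j$ gives $D_j>2D_i$.

Now divide $\{1,\dots,N\}$, starting from the left, into maximal intervals $J$ such that $|m_{ij}|\le2rK$ for all $i,j\in J$. If $j$ is the first index after such an interval $J$, then $|m_{ij}|>2rK$ for some $i\in J$. Hence $D_j>2D_{\min J}$, and there are at most $1+r\log_2B$ intervals.

Fix one interval $J$. The columns $(m_{ij})_{i\in J}$, $j\in J$, lie in a subspace of dimension at most $r$ and have maximum norm at most $2rK$. Their mutual distances in this norm are at least $\mu$, since $m_{ii}-m_{ij}\ge\mu$ for $i<j$. Comparing volumes of balls of radii $\mu/2$ and $2rK+\mu/2$ in that subspace gives $|J|\le(1+4rK/\mu)^r$. ∎

Both lower bounds use a sequence of vectors that behaves like a counter with $k$ digits.

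**Lemma 6.** *Let $k\ge1$, let $q\ge2k$, and let $D$ be a finite set of integer powers of $q$. List in increasing lexicographic order all vectors of $\mathbb R^k$ with nonincreasing coordinates in $D\cup\{0\}$:*
$$0=\theta_1,\theta_2,\dots,\theta_M,\qquad M=\binom{|D|+k}{k}.$$
*There are vectors $g_1,\dots,g_{M-1}\ge0$ with the following properties.*

*(i) For $n<l\le M$,*
$$\langle g_n,\theta_l\rangle\ge1,\qquad\langle g_n,\theta_n\rangle\le\frac kq,\qquad\frac1{\max D}\le\langle g_n,\mathbf 1\rangle\le\frac1{\min D}.$$

*(ii) Suppose that $\theta_l$ has $m$ nonzero coordinates. There is a set $J_l\subset\{1,\dots,l-1\}$ such that the vectors $g_n$, $n\in J_l$, satisfy $\langle g_n,\theta_l\rangle=1$ and form a basis of $\mathbb R^m\times\{0\}$. Both $\theta_l$ and $e_1+\dots+e_m$ have positive coefficients in this basis.*

*Proof.* If $\theta_{n+1}=(t_1,\dots,t_m,0,\dots,0)$ with $t_m>0$, define
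$$g_n=\frac1q\sum_{i<m}\frac{e_i}{t_i}+\Big(1-\frac{m-1}q\Big)\frac{e_m}{t_m}.\tag{12}$$
The weights of the vectors $e_i/t_i$ add up to $1$, and each is at least $1/q$. This gives the bounds on $\langle g_n,\mathbf 1\rangle$.

Let $l>n$. If $\theta_l$ begins with $t_1,\dots,t_m$, then $\langle g_n,\theta_l\rangle=1$. Otherwise its $i$th coordinate is at least $qt_i$ for some $i\le m$, and $\langle g_n,\theta_l\rangle\ge1$. The predecessor $\theta_n$ begins with $t_1,\dots,t_{m-1}$, and its $m$th coordinate is at most $t_m/q$. Thus $\langle g_n,\theta_n\rangle\le m/q$. This proves (i).

For (ii), let $\theta_l=(t_1,\dots,t_m,0,\dots,0)$. Define $n_i$ by $\theta_{n_i+1}=(t_1,\dots,t_i,0,\dots,0)$, and put $J_l=\{n_1,\dots,n_m\}$. The vectors $g_{n_i}$ form a triangular basis, and $\langle g_{n_i},\theta_l\rangle=1$. The coefficients of the two vectors in (ii) solve
$$\Big(1-\frac{i-1}q\Big)\lambda_i+\frac1q\sum_{j>i}\lambda_j=w_i,\qquad1\le i\le m,$$
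with $w_i=t_i^2$ and $w_i=t_i$, respectively. In both cases $w_1\ge\dots\ge w_m>0$. Since $q\ge2k$, downward induction gives $0<\lambda_i\le2w_i$. ∎

## 3. Main Results

All our upper bounds follow from one counting theorem. Put
$$\gamma(d,\mu)=(d+1)\big(1+4d(d+1)/\mu\big)^{d+1}.\tag{13}$$

**Theorem 7.** *Let $x_1,\dots,x_N\in\mathbb R^d$, let $h_1,\dots,h_N$ be affine functions, and let $\delta_1,\dots,\delta_N>0$, $0<\mu\le1$, and $B\ge1$. Assume that*

*(a) $h_j(x_n)\le0$ whenever $j<n$;*

*(b) $h_n(x_n)\ge\mu\delta_n$ and $-B\delta_n\le h_j(x_n)\le\delta_n$ for all $j,n$;*

*(c) for $2\le n\le N$, no point of $\operatorname{conv}\{x_1,\dots,x_{n-1}\}$ satisfies all the inequalities $h_j\le0$, $j<n$.*

*Then*
$$N\le\big(\gamma(d,\mu)\log_2(2B)\big)^d.\tag{14}$$

*Proof.* For integers $0\le a<j\le N$, draw an arrow $a\to j$ if
$$h_j(x_i)\ge-d\,\delta_i\qquad\text{for all }a<i\le j.$$
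Let $F$ be the right side of (11) with $r=d+1$ and $K=d$. We prove two statements:

(i) at most $F$ arrows leave any index;

(ii) each of $1,\dots,N-1$ can be reached from $0$ along at most $d$ arrows.

Together they give $N\le1+F+\dots+F^d\le(1+F)^d$, which implies (14).

*Proof of (i).* Fix $a$. Consider the matrix with entries $h_j(x_i)/\delta_i$, where the row index $j$ and the column index $i$ run through the endpoints of the arrows from $a$. Its rank is at most $d+1$. By (a), (b), and the definition of an arrow, it satisfies (10) with $K=d$. Lemma 5 applies.

*Proof of (ii).* Fix $2\le n\le N$ and let $P=\operatorname{conv}\{x_1,\dots,x_{n-1}\}$. By (c) and Helly's theorem, some subfamily of at most $d+1$ of the sets $P$ and $\{h_j\le0\}$, $j<n$, has empty intersection. This subfamily includes $P$, because all the half-spaces contain $x_n$.

Thus there is $J\subset\{1,\dots,n-1\}$ with $|J|\le d$ such that the compact convex set $\{(h_j(x))_{j\in J}:x\in P\}$ misses the nonpositive orthant. Strict separation gives $\lambda_j\ge0$ with
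$$\sum_{j\in J}\lambda_jh_j(x_i)>0,\qquad i<n.$$

Let $0\le a<n-1$. For $i>a$, the terms with $j\le a$ are nonpositive by (a). Therefore
$$\sum_{j\in J,\ j>a}\lambda_jh_j(x_i)>0,\qquad a<i<n.\tag{15}$$
Choose an index $j^*$ of largest weight in this sum. Then $\lambda_{j^*}>0$. By (b), each other term is at most $\lambda_{j^*}\delta_i$. Hence $h_{j^*}(x_i)>-(d-1)\delta_i$ for $a<i<n$, and so $a\to j^*$.

Start at $a=0$ and repeat this step, keeping the same $J$ and the same weights. The indices reached are increasing elements of $J$, and the process can stop only at $n-1$. It therefore reaches $n-1$ in at most $d$ steps. ∎

We now turn to Problem 2. Let $S$ and $T$ be $L$-Lipschitzian pseudocontractions with $\Gamma\ne\emptyset$. In the notation (8), the method of [5] reads as follows.

**Algorithm 8.** Choose $u\in\mathbb H_1$, put $C_1=\mathbb H_1$ and $x_1=u$, and iterate
$$\begin{aligned}z_n&=x_n+\omega A^*(T_{\tau,\sigma}-I)Ax_n,\qquad y_n=S_{\varrho,\varsigma}z_n,\\ C_{n+1}&=\{x\in C_n:\|y_n-x\|\le\|x_n-x\|\},\\ x_{n+1}&=\operatorname{proj}_{C_{n+1}}(u).\end{aligned}\tag{16}$$
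The constants satisfy
$$0<\omega<\frac1{\|A\|^2},\qquad0<\tau\le\sigma<\frac1{\sqrt{1+L^2}+1},\qquad0<\varrho<\varsigma<\frac1{\sqrt{1+L^2}+1}.\tag{17}$$

**Theorem 9.** *Let $\dim\mathbb H_1=d<\infty$, $x^*=\operatorname{proj}_\Gamma(u)$, and $R=\|u-x^*\|$. Assume that, for some $\kappa>0$,*
$$\operatorname{dist}(x,\Gamma)\le\kappa\big(\|x-Sx\|+\|Ax-TAx\|\big)\qquad\text{whenever }\|x-u\|\le R.\tag{18}$$
*Then Algorithm 8 satisfies*
$$\|x_n-x^*\|\le2R\exp(-cn^{1/d}),\qquad n\ge1,\tag{19}$$
*where $c>0$ depends only on $d$, $\kappa$, $L$, $\|A\|$, and the constants in (17).*

The dimension of $\mathbb H_2$ is unrestricted. Condition (18) is the usual linear error bound. For example, it holds for $S=\operatorname{proj}_C$ and $T=\operatorname{proj}_Q$ when $A(C)$ meets the interior of $Q$.

*Proof.* Put $\delta_n=\operatorname{dist}(x_n,\Gamma)$. There are three steps:

(i) $\Gamma\subset C_n$ and $\|x_n-y_n\|\ge2\mu\delta_n$ for a constant $\mu\in(0,1]$;

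(ii) $\min_{i\le n}\delta_i\le2R\cdot2^{-n^{1/d}/\gamma(d,\mu)}$;

(iii) $\|x_n-x^*\|^2\le2R\min_{i\le n}\delta_i$.

Steps (ii) and (iii) give (19) with $c=(\ln2)/(2\gamma(d,\mu))$.

*Proof of (i).* Let $p\in\Gamma$ and $w_n=(T_{\tau,\sigma}-I)Ax_n$. Lemma 4 gives
$$2\langle w_n,Ax_n-Ap\rangle\le-\|w_n\|^2-\alpha_{\tau,\sigma}\|Ax_n-TAx_n\|^2.$$
Expanding $\|z_n-p\|^2$ and applying Lemma 4 to $S$, we obtain
$$\begin{aligned}\|y_n-p\|^2\le{}&\|x_n-p\|^2-\omega(1-\omega\|A\|^2)\|w_n\|^2\\&-\omega\alpha_{\tau,\sigma}\|Ax_n-TAx_n\|^2-\alpha_{\varrho,\varsigma}\|z_n-Sz_n\|^2.\end{aligned}$$
Also $\|x_n-Sx_n\|\le\|z_n-Sz_n\|+(1+L)\omega\|A\|\|w_n\|$. Hence there is $\nu>0$, depending only on $L$, $\|A\|$, and the constants in (17), such that
$$\|y_n-p\|^2\le\|x_n-p\|^2-\nu\big(\|x_n-Sx_n\|+\|Ax_n-TAx_n\|\big)^2.\tag{20}$$
By induction, $\Gamma\subset C_n$ and $\|x_n-u\|\le R$. Taking $p=\operatorname{proj}_\Gamma(x_n)$ in (20) and using (18), we get
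$$\nu\delta_n^2/\kappa^2\le\|x_n-p\|^2-\|y_n-p\|^2\le2\delta_n\|x_n-y_n\|.$$
Thus (i) holds with $\mu=\min\{1,\nu/(4\kappa^2)\}$.

*Proof of (ii).* Let $\varepsilon=\min_{i\le n}\delta_i$. Then $\varepsilon\le\delta_1=R$, and we may assume $\varepsilon>0$. For $j\le n$, define
$$h_j(x)=\frac{\|y_j-x\|^2-\|x_j-x\|^2}{2\|x_j-y_j\|}.\tag{21}$$
This function is affine, has a gradient of norm $1$, and is nonpositive on $\Gamma$. Therefore $h_j(x_i)\le\delta_i$. Moreover, $h_j(x_j)\ge\mu\delta_j$ by (i), and $h_j(x_i)\le0$ for $j<i$.

For $j<i\le n$, we thus have $x_i\ne x_j$, and (7) yields
$$0<\|x_i-x_j\|^2\le\|x_i-u\|^2-\|x_j-u\|^2\le R^2.$$
It follows that $h_j(x_i)\ge-R\ge-(R/\varepsilon)\delta_i$ for all $i,j\le n$. It also follows that $x_1,\dots,x_{i-1}$ lie in the open ball with center $u$ and radius $\|x_i-u\|$. This ball is convex and misses $C_i$. All hypotheses of Theorem 7 hold with $B=R/\varepsilon$, and (14) gives (ii).

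*Proof of (iii).* For $i\le n$, we have $R\le\|x_i-u\|+\delta_i\le\|x_n-u\|+\delta_i$. By (7),
$$\|x_n-x^*\|^2\le R^2-\|x_n-u\|^2\le2R\delta_i.\qquad∎$$

**Theorem 10.** *Let $d\ge2$, $L\ge1$, $\mathbb H_1=\mathbb H_2=\mathbb R^d$, and $A=T=I$, and fix any constants satisfying (17). There is a firmly nonexpansive operator $S$ such that $\Gamma$ is an orthant, the inequality in (18) holds on all of $\mathbb R^d$, and Algorithm 8 with $u=e_1$ satisfies*
$$\operatorname{dist}(x_n,\Gamma)\ge\exp(-c'n^{1/d}),\qquad n\ge1,\tag{22}$$
*for some $c'>0$.*

*Proof.* Put $k=d-1$, write points as $(\xi,\eta)\in\mathbb R\times\mathbb R^k$, and let
$$\Gamma=\{(\xi,\eta):\xi\le0,\ \eta\ge0\}.$$
Choose $a\in(0,1/2]$ so that $1-\varsigma a$ is not an integer power of $1-\beta$, where
$$\beta=\tfrac12\varrho a(1+\varsigma-\varsigma a)\in(0,\tfrac12).\tag{23}$$
This is possible. Nonpositive powers are at least $1$, and for each $j\ge1$ the equation $(1-\beta)^j=1-\varsigma a$ has degree $2j$ in $a$.

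Let $\zeta_j=(1-\beta)^j$ for $j\ge0$. The logarithms of the numbers $\zeta_j$ and $(1-\varsigma a)\zeta_j$ lie in two different cosets of a lattice. Hence there is $\chi>0$ such that any two of these numbers, $s>\tilde s$, satisfy
$$s-\tilde s\ge\chi s.\tag{24}$$

Below, $q\ge2k$ is a sufficiently large constant. The constants in $O(\cdot)$ depend only on $d,\varrho,\varsigma,a$. We proceed in four steps:

(i) construct points $p_n$ and affine functions $h_n$ such that $p_n$ is the projection of $u$ onto $\bigcap_{i<n}\{h_i\le0\}$;

(ii) prove (22) for the points $p_n$;

(iii) prescribe values of $I-S$ that force $x_n=p_n$;

(iv) extend these values to an operator with the required properties.

*Proof of (i).* For each $j\ge0$, apply Lemma 6 to the set $D_j$ of integer powers of $q$ in $[q\zeta_j,\sqrt{\zeta_j}/q]$. Denote the resulting vectors by $\theta^j_l$ and $g^j_l$, let $M_j$ be the number of the $\theta_l^j$, and set $g^j_{M_j}=0$. The points $(\zeta_j,\theta^j_l)$, $1\le l\le M_j$, form *level $j$*. List all these points, level by level, as $p_1,p_2,\dots$. Level $0$ consists of $p_1=u$ alone.

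If $p_n=(\zeta,\theta)$ and $g$ is its associated vector, put
$$h_n(\xi,\eta)=\xi-(1-\beta)\zeta-\beta\zeta\langle g,\eta\rangle.\tag{25}$$
Lemma 6(i) gives
$$\zeta\|g\|\le1/q,\qquad0\le\langle g,\theta\rangle\le k/q,\qquad h_n(p_n)=\beta\zeta(1-\langle g,\theta\rangle)>0.\tag{26}$$
The function $h_n$ is nonpositive at later points of the same level, since $\langle g,\eta\rangle\ge1$ there. It is nonpositive at all points of later levels, since $\xi\le(1-\beta)\zeta$ and $\eta\ge0$ there. So $p_n$ satisfies all earlier constraints.

Let $p_n=(\zeta,\theta)$ belong to a level $j\ge1$. The last function of level $j-1$ is $\xi-\zeta$, which vanishes at $p_n$. By Lemma 6(ii), $\theta=\sum_i\lambda_ig_i^j$ with $\lambda_i>0$, where the corresponding functions (25) precede $h_n$ and vanish at $p_n$. Pairing with $\theta$ gives $\sum_i\lambda_i=\|\theta\|^2$. Consequently,
$$u-p_n=\sum_i\frac{\lambda_i}{\beta\zeta}\,(1,-\beta\zeta g_i^j)+\Big(1-\zeta-\frac{\|\theta\|^2}{\beta\zeta}\Big)(1,0).$$
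The last coefficient is at least $\beta-k/(\beta q^2)$, which is positive for large $q$. Thus $u-p_n$ is a nonnegative combination of gradients of active constraints. This proves (i).

*Proof of (ii).* We have $|D_j|\ge\frac j2\log_q\frac1{1-\beta}-3$. Hence $M_j\ge c_1(j+1)^{d-1}$ for some $c_1>0$ and all $j$. If $p_n$ belongs to level $j$, then
$$n>\sum_{i<j}M_i\ge c_1j^d/d.$$
Since $\operatorname{dist}(p_n,\Gamma)=(1-\beta)^j$, the bound follows.

*Proof of (iii).* Define
$$f_n=\frac a\beta\,\frac{h_n(p_n)}{\|\nabla h_n\|^2}\nabla h_n,\qquad p_n'=p_n-\varsigma f_n,\qquad f_n'=(1-\varsigma a)f_n.\tag{27}$$
Suppose that $(I-S)p_n=f_n$ and $(I-S)p_n'=f_n'$ for all $n$. If $x_n=p_n$, then $z_n=p_n$, and (23) gives
$$y_n=p_n-\varrho(\varsigma f_n+f_n')=p_n-2\frac{h_n(p_n)}{\|\nabla h_n\|^2}\nabla h_n.$$
This is the reflection of $p_n$ in the hyperplane $h_n=0$. Hence $C_{n+1}=C_n\cap\{h_n\le0\}$. By (i) and induction, $x_n=p_n$ for all $n$.

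*Proof of (iv).* Let $p_n=(\zeta,\theta)$ have the associated vector $g$. Assign the height $s=\zeta$ to the pair $(p_n,f_n)$ and the height $s=(1-\varsigma a)\zeta$ to the pair $(p_n',f_n')$. For either pair $(p,f)$, set
$$G=2f-a\big(p-\operatorname{proj}_\Gamma(p)\big).$$
By (26) and (27), $f=as(1+O(1/q))(1,-\beta\zeta g)$, and $s\le\zeta\le2s$. For large $q$ it follows that
$$p=\big(s+O(s/q),\ \eta\big),\qquad G=\big(as+O(s/q),\ -bg\big),\tag{28}$$
where $\eta-\theta$ is a nonnegative multiple of $g$ with coefficient $O(\zeta^2)$, and
$$a\beta s^2\le b=O(s^2),\qquad\|bg\|=O(s/q),\qquad\langle g,\eta\rangle=O(1/q).\tag{29}$$

Take two of these pairs with heights $s\ge\tilde s$, and mark the quantities of the second with a tilde. From (28) and (29),
$$\begin{aligned}&\langle G-\tilde G,p-\tilde p\rangle-\|G-\tilde G\|^2\\&\qquad\ge a(1-a)(s-\tilde s)^2+b\langle g,\tilde\eta\rangle+\tilde b\langle\tilde g,\eta\rangle-O(s^2/q).\end{aligned}\tag{30}$$
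The first three terms on the right are nonnegative. If $s>\tilde s$, the first is at least $a(1-a)\chi^2s^2$ by (24). If $s=\tilde s$, the pairs come from different points of one level. Taking $p$ to come from the earlier one, we have $\langle g,\tilde\eta\rangle\ge\langle g,\tilde\theta\rangle\ge1$, so the second term is at least $a\beta s^2$.

Thus, for one sufficiently large $q$, the left side of (30) is positive for every two different pairs. In particular, their points $p$ are distinct, and we may write $G=G(p)$.

These points lie outside $\Gamma$. Define $G=0$ on $\Gamma$. For $v\in\Gamma$, (28) gives $\langle G(p),v\rangle\le0$, and therefore
$$\langle G(p),p-v\rangle-\|G(p)\|^2\ge a(1-a)s^2-O(s^2/q)>0.$$
Hence $G$ is firmly nonexpansive on its domain. Extend it to a firmly nonexpansive operator on $\mathbb R^d$, and define
$$S=I-\tfrac12\big(G+a(I-\operatorname{proj}_\Gamma)\big).$$
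This operator is firmly nonexpansive, fixes $\Gamma$, and has the values required in (iii). Since $G$ is monotone and vanishes on $\Gamma$,
$$\langle x-Sx,\ x-\operatorname{proj}_\Gamma(x)\rangle\ge\tfrac a2\operatorname{dist}(x,\Gamma)^2.$$
Therefore $\operatorname{Fix}(S)=\Gamma$, and (18) holds everywhere with $\kappa=2/a$. ∎

**Remark 11.** The error bound cannot be omitted from Theorem 9. On $\mathbb R$, take $A=T=I$, $u=1$, and the firmly nonexpansive operator $Sx=x-\frac12(\operatorname{proj}_{[0,1]}x)^2$. Then $x^*=0$ and $x_{n+1}\ge x_n-x_n^2/2$, so $x_n\ge1/n$.

When the cuts come from a convex function, however, the residual can be estimated without an error bound.

**Corollary 12.** *Let $f:\mathbb R^d\to\mathbb R$ be convex with $\{f\le0\}\ne\emptyset$, and let $R=\operatorname{dist}(u,\{f\le0\})$. Suppose that the subgradients of $f$ have norm at most $\Lambda$ on the closed ball with center $u$ and radius $R$. Let $x_n$ be the projection of $u$ onto*
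$$\{x:f(x_j)+\langle f'(x_j),x-x_j\rangle\le0\ \text{ for all }j<n\},$$
*where $f'(x_j)\in\partial f(x_j)$. Then*
$$\min_{i\le n}f(x_i)\le2\Lambda R\cdot2^{-n^{1/d}/\gamma(d,1)}.\tag{31}$$

*Proof.* Let $\varepsilon$ be the left side, which we may assume positive. Then $\varepsilon\le f(u)\le\Lambda R$. Put $h_j(x)=f(x_j)+\langle f'(x_j),x-x_j\rangle$ and $\delta_i=f(x_i)$, so that $h_j(x_i)\le\delta_i=h_i(x_i)$. As in step (ii) of Theorem 9, conditions (a) and (c) of Theorem 7 hold, and $\|x_i-x_j\|\le R$. Hence (b) holds with $\mu=1$ and $B=\Lambda R/\varepsilon$. ∎

The choice $f(x)=\operatorname{dist}(x,C)+\operatorname{dist}(Ax,Q)$ covers every consistent instance of Problem 1 with $\mathbb H_1=\mathbb R^d$.

We next consider minimization. Let $X\subset\mathbb R^d$ be a nonempty compact convex set of diameter at most $\Delta$. Let $f:\mathbb R^d\to\mathbb R$ be convex, with subgradients of norm at most $\Lambda$ on $X$.

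**Algorithm 13** (Kelley's method). Choose $x_1\in X$ and write
$$\ell_j(x)=f(x_j)+\langle f'(x_j),x-x_j\rangle,\qquad f'(x_j)\in\partial f(x_j).$$
For $n\ge2$, let $x_n$ be a minimizer in
$$t_n=\min_{x\in X}\max_{j<n}\ell_j(x).\tag{32}$$
Ties are broken by one of two rules, used throughout: take the minimizer nearest to a fixed point $u$, or take the lexicographically least minimizer.

Since $t_n\le\min_Xf$, the computable gap $f(x_n)-t_n$ bounds the error in the objective.

**Theorem 14.** *Let $0<\varepsilon\le\Lambda\Delta$. Algorithm 13 reaches $f(x_n)-t_n\le\varepsilon$ for some $n$ with*
$$2\le n\le2+\big(\gamma(d+1,1)\log_2(2\Lambda\Delta/\varepsilon)\big)^{d+1}.\tag{33}$$

*Proof.* Suppose that $\delta_n=f(x_n)-t_n>\varepsilon$ for $2\le n\le N+1$. For these indices, consider the points $(x_n,t_n)\in\mathbb R^{d+1}$ and the functions $h_j(x,t)=\ell_j(x)-t$. Condition (a) of Theorem 7 follows from (32). Since $\ell_j\le f$ and $t_n\le f(x_j)$, we have
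$$-\Lambda\Delta\le h_j(x_n,t_n)\le\delta_n=h_n(x_n,t_n).$$
So (b) holds with $\mu=1$ and $B=\Lambda\Delta/\varepsilon$.

To verify (c), give the point $(x,t)$ the key $(t,\|x-u\|^2)$ under the first rule and the key $(t,x)$ under the second. Compare keys lexicographically. Each component of the key is convex, so the points whose key is strictly below a given key form a convex set.

The point $(x_n,t_n)$ is the unique point of least key in
$$E_n=\{(x,t):x\in X,\ \ell_j(x)\le t\text{ for all }j<n\}.$$
These sets decrease, and $(x_i,t_i)\notin E_n$ for $2\le i<n$. Hence the keys of the iterates strictly increase, and the convex hull of the earlier points misses $E_n$. That hull is contained in $E_2$, so each of its points violates some inequality $h_j\le0$ with $2\le j<n$. Theorem 7 in dimension $d+1$ now gives (33). ∎

**Theorem 15.** *For every $d\ge2$ there is $c_d>0$ with the following property. For every sufficiently large $B$, there are a polytope $X\subset\mathbb R^d$, a convex piecewise affine $f$, a starting point, and $\varepsilon>0$ with $\Lambda\Delta/\varepsilon\le B$, such that Algorithm 13 satisfies*
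$$f(x_n)-\min_Xf>\varepsilon\qquad\text{for all }n\le c_d\Big(\frac{\log B}{\log\log B}\Big)^{d+1}.\tag{34}$$
*During these steps, all subgradients and all minimizers in (32) are unique.*

*Proof.* Fix an integer $s\ge1$. Put $M=\binom{s+d}d$ and $q=4dM$, and apply Lemma 6 with $k=d$ and $D=\{q^{-1},\dots,q^{-s}\}$. The steps are:

(i) place small copies of $\theta_1,\dots,\theta_M$ near $s$ points of a parabola;

(ii) define $f$ and identify its active piece at each of the resulting points;

(iii) show that the algorithm visits all these points;

(iv) estimate $\Lambda\Delta/\varepsilon$.

*Proof of (i).* Let $a_j=4^{-j}$ and $v_j=(a_j,a_j^2,0,\dots,0)$. For $1\le j\le s+1$, define
$$\psi_j(x)=1-\frac{2\langle x,e_1\rangle}{a_j}+\frac{\langle x,e_2\rangle}{a_j^2},\qquad\varphi_j=a_j^3(\psi_j-2).$$
Then $1\le\|\nabla\psi_j\|\le a_j^{-3}$. With $t=a_j/a_i$,
$$\psi_j(v_i)=(1-1/t)^2,\qquad\varphi_j(v_i)=a_i^3(t-2t^2-t^3).$$
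The last polynomial equals $7/64$ at $t=1/4$ and $-2$ at $t=1$. It is at most $4/64$ for $0<t\le1/16$ and at most $-92$ for $t\ge4$.

Put $r=a_s^3/800$. Within distance $8r$ of $v_i$, where $0\le i\le s$, we therefore have
$$\begin{gathered}a_i^3/16<\varphi_{i+1}<a_i^3,\qquad\varphi_j<\varphi_{i+1}\quad(j\ne i+1),\\ \varphi_i>-3a_i^3\quad(i\ge1),\qquad\varphi_j<\varphi_i\quad(j<i),\\ \psi_j\ge1/2\quad(j\le s,\ j\ne i).\end{gathered}\tag{35}$$

For $1\le j\le s$, choose a linear map $\Pi_j$ that annihilates $\nabla\psi_j$ and maps $(\nabla\psi_j)^\perp$ isometrically onto $\mathbf 1^\perp$. Define
$$\Theta_j(x)=\frac1r\Big(\psi_j(x)\mathbf 1+\frac18\Pi_j(x-v_j)\Big).$$
This is an affine bijection of $\mathbb R^d$ satisfying
$$\|\Theta_j(x)\|\ge\frac{\|x-v_j\|}{8r},\qquad\varphi_j=a_j^3\Big(\frac rd\langle\mathbf 1,\Theta_j\rangle-2\Big).\tag{36}$$
The points $p_{j,l}=\Theta_j^{-1}(\theta_l)$, $1\le l\le M$, form *cluster $j$*. They lie within $8r$ of $v_j$, because $\|\theta_l\|\le1$.

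Let $X$ be the convex hull of $0$, $v_0$, and all the clusters. Its diameter is at most $2$. At each of these generating points outside cluster $j$, we have $\psi_j\ge1/2$, and hence $\Theta_j\ge\mathbf 1/(4r)\ge\mathbf 1$. In particular, $\Theta_j\ge0$ on $X$.

*Proof of (ii).* Put $\pi_l=8(1-2d/q)^l$, so that $4\le\pi_l\le8$ for $l\le M$. For $1\le j\le s$, define
$$\varphi_{j,l}=\varphi_j+a_j^3\pi_l\big(1-\langle g_l,\Theta_j\rangle\big)\quad(l<M),\qquad\varphi_{j,M}=\varphi_{j+1}.\tag{37}$$
Let $f$ be the maximum of $\varphi_1$ and all the $\varphi_{j,l}$.

Since $\langle g_l,\mathbf 1\rangle\ge q$, we have $\varphi_{j,l}<\varphi_j$ for $l<M$ at every generating point outside cluster $j$. At $p_{j,l}$, Lemma 6(i) gives $\varphi_{j,n}\le\varphi_j$ for $n<l$. If $l<M$, then at this point
$$\varphi_{j,l}-\varphi_j\ge a_j^3\pi_l(1-d/q)>a_j^3\pi_{l+1}\ge4a_j^3,$$
whereas $\varphi_{j,n}-\varphi_j\le a_j^3\pi_{l+1}$ for $l<n<M$.

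Together with (35), these inequalities show that $\varphi_{j,l}$ is the only active piece of $f$ at $p_{j,l}$, including when $l=M$. Likewise, $\varphi_1$ is the only active piece at $v_0$. At all these points $f>\varepsilon:=a_s^3/16$, while $f(0)<0$.

*Proof of (iii).* Start at $x_1=v_0$. We show by induction that the algorithm visits the points $p_{j,l}$ in lexicographic order of $(j,l)$. When $p_{j,l}$ is due, the function minimized in (32) is
$$\Phi=\max\big(\{\varphi_1\}\cup\{\varphi_{i,n}:(i,n)<(j,l)\}\big).$$
One of its pieces is $\varphi_j$, and $\Phi(p_{j,l})=\varphi_j(p_{j,l})$ by (35) and step (ii).

Let $\theta_l$ have $m$ nonzero coordinates. By Lemma 6(ii),
$$e_1+\dots+e_m=\sum_{n\in J_l}\lambda_ng_n,\qquad\lambda_n>0,\qquad\sum_{n\in J_l}\lambda_n=\langle\mathbf 1,\theta_l\rangle\le1.$$
The positive numbers $w_n=r\lambda_n/(d\pi_n)$ have sum less than $1$. For $x\in X$ and $\eta=\Theta_j(x)\ge0$, formulas (36) and (37) give
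$$\begin{aligned}\Phi(x)&\ge\Big(1-\sum_{n\in J_l}w_n\Big)\varphi_j(x)+\sum_{n\in J_l}w_n\varphi_{j,n}(x)\\&=\Phi(p_{j,l})+\frac{a_j^3r}d\sum_{i>m}\eta_i\ \ge\ \Phi(p_{j,l}).\end{aligned}$$
Equality throughout forces $\eta_i=0$ for $i>m$ and $\langle g_n,\eta\rangle=1$ for $n\in J_l$. These equations imply $\eta=\theta_l$. Thus $p_{j,l}$ is the unique minimizer.

*Proof of (iv).* The first $1+sM\ge s^{d+1}/d!$ iterates have error greater than $\varepsilon$. We may take $\Delta=2$ and $\Lambda=1+8q^s(\sqrt d+1)/r$. Since $q\le4d(s+1)^d$,
$$\log(\Lambda\Delta/\varepsilon)\le K_d\,s\log(s+1)$$
for a constant $K_d$. Choosing the largest $s$ for which the right side is at most $\log B$ gives (34). ∎

Finally, Theorem 7 applies to inner approximations when it is used in the space of gradients. Keep $X$, $f$, $\Lambda$, and $\Delta$ as before Algorithm 13.

**Corollary 16** (fully corrective Frank–Wolfe method). *Assume that $f$ is differentiable. Choose $v_0\in X$. For $n\ge1$, let $y_n$ minimize $f$ over $\operatorname{conv}\{v_0,\dots,v_{n-1}\}$, and let $v_n$ minimize $\langle\nabla f(y_n),\cdot\rangle$ over $X$. If $0<\varepsilon\le\Lambda\Delta$, then*
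$$f(y_n)-\min_Xf\le\langle\nabla f(y_n),y_n-v_n\rangle\le\varepsilon$$
*for some $n\le1+\big(\gamma(d+1,1)\log_2(2\Lambda\Delta/\varepsilon)\big)^{d+1}$.*

*Proof.* The first inequality follows from convexity. Suppose that $\delta_n=\langle\nabla f(y_n),y_n-v_n\rangle>\varepsilon$ for $n\le N$. In $\mathbb R^{d+1}$, put
$$x_n=\big(\nabla f(y_n),\langle\nabla f(y_n),y_n\rangle\big),\qquad h_j(w,t)=t-\langle w,v_j\rangle.$$
Then $h_j(x_n)=\langle\nabla f(y_n),y_n-v_j\rangle$. The optimality of $y_n$ gives $h_j(x_n)\le0$ for $0\le j<n$. The choice of $v_n$ gives condition (b) of Theorem 7 with $\mu=1$ and $B=\Lambda\Delta/\varepsilon$.

Write $y_n=\sum_{j=0}^{n-1}\lambda_jv_j$ as a convex combination. For $1\le i<n$, the vector $v_i-y_i$ is a descent direction at $y_i$, so $f(y_n)<f(y_i)$. Hence
$$\sum_{j=1}^{n-1}\lambda_jh_j(x_i)\ge\langle\nabla f(y_i),y_i-y_n\rangle\ge f(y_i)-f(y_n)>0.$$
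This implies (c), and Theorem 7 in dimension $d+1$ bounds $N$. ∎
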